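# Tractable Compliance Checking at Bounded Width, with Any Number of Intervals and Non-Horn Vocabularies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the OWL2 policy language $\mathcal{PL}$, a business policy complies with a consent policy when the former is subsumed by the latter. Policy terms come from a vocabulary that is queried as an oracle and shares only concept names with the policies and their main knowledge base. Subsumption is known to take polynomial time, relative to the oracle, if the vocabulary is in Horn-$\mathcal{SRIQ}$ and each simple business policy has a bounded number of intervals. We replace these two hypotheses by a single weaker one, *bounded width*. Our algorithm uses the same oracle, is correct for all $\mathcal{SRIQ}$ vocabularies, and is polynomial for each fixed width. For example, over Horn vocabularies no bound on the business policy is needed if each simple consent policy has at most one interval with a positive lower endpoint. With two such intervals the problem is coNP-complete. We also classify all the fragments given by a fixed consistent vocabulary, a set of permitted combinations of atoms in consent policies, and a minor-closed class of interaction graphs. Each of them either has bounded width or is coNP-complete.

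**Keywords:** GDPR · Policy language · Import by query · Tractability.

## 1 Introduction

Under the General Data Protection Regulation (GDPR), a controller that relies on consent must keep its processing within the limits set by each data subject. The description logic $\mathcal{PL}$ [4] turns this obligation into a subsumption $C\sqsubseteq D$ between a *business policy* $C$ and a *consent policy* $D$. Both are unions of simple policies, whose attributes are described by vocabulary terms and integer intervals.

Bonatti, Ioffredo, Petrova and Sauro [5] showed how to access the vocabulary by *import by query* (IBQ). Their main theorem gives a sound and complete reasoner, which is polynomial relative to its oracle. The result rests on two hypotheses:

- the vocabulary is in Horn-$\mathcal{SRIQ}$;
- for the time bound, each simple business policy has at most a constant number $c$ of intervals.

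The first hypothesis excludes covering axioms such as $\mathsf{Location}\sqsubseteq\mathsf{EU}\sqcup\mathsf{NonEU}$. The second limits the number of numerical attributes, and the cost of splitting intervals is already visible at $c=5$ in the experiments of [5]. Simply dropping either hypothesis leads to coNP-hardness [4,6].

In this paper we show that both hypotheses can nevertheless be relaxed considerably. Intervals and covering axioms give rise to case distinctions, and the cost of reasoning depends on how the consent policy links these distinctions to one another. We measure this by a parameter called *width*. As in [5], vocabularies have no nominals and share only concept names with the rest of the input. In this setting we prove the following.

- An IBQ algorithm decides subsumption for all $\mathcal{SRIQ}$ vocabularies in time $(|C|\,|D|)^w N^{O(1)}$, where $w$ is the width, $N$ is the input size, and oracle calls have unit cost (Theorem 1). The algorithm is not given $w$. The tractable instances of [5] have $w\le c$.
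- The width can be $0$ with any number of intervals on both sides and a non-Horn vocabulary. It suffices that each simple consent policy has at most one occurrence of an atom that is either an interval with a positive lower endpoint or a term involved in a proper disjunction of the vocabulary (Corollary 1). Allowing two gives coNP-completeness (Corollary 2).
- Fix a consistent vocabulary, the combinations of atoms allowed in a simple consent policy, and a minor-closed class of graphs describing how attributes may interact. The resulting fragment either has bounded width or is coNP-complete, according to an explicit criterion (Theorem 2). So, unless P = NP, the algorithm is polynomial on every tractable fragment of this kind.

Section 2 fixes the notation. Section 3 encodes compliance checks propositionally and defines width. Section 4 presents the algorithm, and Section 5 the lower bounds. Related work is discussed in Section 6.

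## 2 Preliminaries

We use the standard semantics of description logics [3]. *Simple $\mathcal{PL}$ concepts* are generated by
$$E ::= A \mid \bot \mid \exists f.[l,u] \mid \exists R.E \mid E\sqcap E,$$
where $A$ is a concept name, $R$ a role name, $f$ a concrete property, and $l,u\in\mathbb N$. The *interval constraint* $\exists f.[l,u]$ holds of the elements that have an $f$-value in the integer interval $[l,u]$. Concept names and interval constraints are called *atoms*. A *full* concept is a union of simple ones, called its *disjuncts*. A $\mathcal{PL}$ knowledge base has axioms of the forms $\mathsf{func}(R)$, $\mathsf{func}(f)$, $\mathsf{range}(R,A)$, $A\sqsubseteq B$ and $\mathsf{disj}(A,B)$, where $A,B$ are concept names.

A $\mathcal{SRIQ}$ knowledge base may contain assertions. It has no nominals, no concrete properties and no universal role. The disjoint union of models of such a knowledge base is again a model, when the individual names are interpreted in one of the components [6].

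**Definition 1 (Instances).** An *instance* is a triple $\langle\mathcal K,\mathcal O,C\sqsubseteq D\rangle$, where $\mathcal K$ is a $\mathcal{PL}$ knowledge base, $C$ and $D$ are full $\mathcal{PL}$ concepts, and $\mathcal O$ is a $\mathcal{SRIQ}$ knowledge base that shares only concept names with $\mathcal K$, $C$ and $D$.

The instances of [5] are those where $\mathcal O$ is Horn. Following that paper, let $\mathcal K^-$ consist of the functionality and range axioms of $\mathcal K$, and move the other axioms to the *vocabulary*
$$\mathcal V=\mathcal O\cup(\mathcal K\setminus\mathcal K^-).$$
An IBQ algorithm receives $\mathcal K$, $C$ and $D$, of total size $N$. It may ask, at unit cost, whether $\mathcal V\models\sqcap L\sqsubseteq\sqcup J$, where $L$ and $J$ are finite sets of concept names. Here $\sqcap\emptyset=\top$ and $\sqcup\emptyset=\bot$. This is the oracle called $\mathit{pos}(\mathcal O^+_{\mathcal K})$ in [5].

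Let $\Sigma_{\mathcal V}$ be the set of concept names of $\mathcal V$. A query with $L\cap J\neq\emptyset$ is valid. If $L\cap J=\emptyset$, the names outside $\Sigma_{\mathcal V}$ can be interpreted freely, so
$$\mathcal V\models\sqcap L\sqsubseteq\sqcup J\quad\text{iff}\quad\mathcal V\models\sqcap(L\cap\Sigma_{\mathcal V})\sqsubseteq\sqcup(J\cap\Sigma_{\mathcal V}).\tag{1}$$
Hence, for fixed $\mathcal V$, the oracle can be replaced by a finite table.

**Definition 2 (Guards and covers).** A *guard* is a conjunction $\sqcap L$ of concept names, possibly empty, or an interval constraint.

- The atoms that *fit* $\sqcap L$ are the concept names. A finite set $J$ of them is a *cover* of $\sqcap L$ if $\mathcal V\models\sqcap L\sqsubseteq\sqcup J$.
- The atoms that *fit* $\exists f.[l,u]$ are the interval constraints on $f$. A finite set of them is a *cover* if the union of their intervals includes $[l,u]$.

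Minimality always refers to set inclusion. A concept name is *disjunctive* if it belongs to a minimal cover, of some guard, with at least two elements. By (1), disjunctive names lie in $\Sigma_{\mathcal V}$. The vocabulary is *convex* if there are none. This is the case whenever $\mathcal O$ is Horn [5].

## 3 Propositional Encoding of Compliance Checks

The subsumption $C\sqsubseteq D$ is entailed iff $E\sqsubseteq D$ is entailed for every disjunct $E$ of $C$. Fix a disjunct $E$ in which $\bot$ does not occur.

View $E$ as a tree. Each conjunct $\exists R.E'$ gives an $R$-child, and each node $v$ carries a set $L_v$ of concept names and a list of interval constraints. Working downwards from the root, apply these normalization steps from [4,5]:

- merge the $R$-children of a node if $\mathsf{func}(R)\in\mathcal K$;
- replace the intervals of a node on $f$ by their intersection if $\mathsf{func}(f)\in\mathcal K$;
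- add $A$ to the label of every $R$-child if $\mathsf{range}(R,A)\in\mathcal K$.

This takes polynomial time, preserves equivalence under $\mathcal K^-$, and adds no nodes or intervals.

Each node $v$ of the resulting tree has a *name site*, with guard $\sqcap L_v$. It also has an *interval site* for each of its interval constraints, with that constraint as guard. A *fact* is a pair $(s,\alpha)$, where $s$ is a site and $\alpha$ is an atom of $D$ that fits the guard of $s$. A set of facts $\{s\}\times J$ is a *cover* if $J$ covers the guard of $s$.

A disjunct of $C$ is *void* if it contains $\bot$ or one of its sites has the empty cover. Void disjuncts are unsatisfiable and can be detected in polynomial time. In the following, $E$ is not void.

For a set $P$ of facts and a subconcept $D'$ of $D$, define $v\Vdash_P D'$ by induction:

- for an atom $\alpha$, $v\Vdash_P\alpha$ iff $(s,\alpha)\in P$ for some site $s$ of $v$;
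- $v\Vdash_P\exists R.D'$ iff $v'\Vdash_P D'$ for some $R$-child $v'$ of $v$;
- $\bot$, $\sqcap$ and $\sqcup$ have their Boolean meaning.

We call $P$ a *match* if the root satisfies $D$ in this sense. Supersets of matches are matches. A *solution* is a set of facts that meets every cover and is not a match.

**Lemma 1.** *$\mathcal K\cup\mathcal O\not\models E\sqsubseteq D$ iff there is a solution.*

*Proof.* Let $\mathcal I\models\mathcal K\cup\mathcal O$ and $d\in E^{\mathcal I}\setminus D^{\mathcal I}$. Choose witnesses for the normalized tree: an element $d_v$ for each node $v$, with $d$ at the root, and a value $i_s$ for each interval site $s$. Let $P$ contain the facts $(s,A)$ such that $s$ is the name site of $v$ and $d_v\in A^{\mathcal I}$, and the facts $(s,\exists f.[l,u])$ such that $i_s\in[l,u]$. Then $P$ meets every cover. By induction on $D'$, $v\Vdash_P D'$ implies $d_v\in D'^{\mathcal I}$. So $P$ is not a match.

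Conversely, let $P$ be a solution. Let $J_s$ be the set of atoms $\alpha$ such that $(s,\alpha)$ is a fact outside $P$. Then $J_s$ does not cover the guard of $s$. If $s$ is the name site of $v$, there are thus a model $\mathcal I_v$ of $\mathcal V$ and an element $d_v$ of it that satisfies all of $L_v$ and none of $J_s$. If $s$ is an interval site, its guard contains an integer $i_s$ that lies in no interval of $J_s$.

Take the disjoint union of the $\mathcal I_v$. Interpret each role $R$ of $\mathcal K,C,D$ by the pairs $(d_v,d_{v'})$ with $v'$ an $R$-child of $v$. Interpret each concrete property $f$ by the pairs $(d_v,i_s)$ with $s$ an interval site of $v$ on $f$. These symbols do not occur in $\mathcal V$, so the result $\mathcal I$ is a model of $\mathcal V$. By normalization it satisfies $\mathcal K^-$, and the element at the root satisfies $E$. By induction on $D'$, $d_v\in D'^{\mathcal I}$ implies $v\Vdash_P D'$. Hence that element does not satisfy $D$. ∎

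A fact $p$ is *certain* if $\{p\}$ is a cover. It is *open* if it belongs to a minimal cover with at least two facts. Let $\mathit{Cert}$ be the set of certain facts.

**Definition 3 (Formula and site graph).** The CNF formula $\varphi_E$ has the open facts as variables. Its clauses are:

- $\bigvee_{p\in J}p$, for each minimal cover $J$ with at least two facts;
- $\bigvee_{p\in M}\neg p$, for each minimal set $M$ of open facts such that $M\cup\mathit{Cert}$ is a match.

The *site graph* of $E$ has the sites as vertices. Two distinct sites are adjacent if some clause contains a fact of each.

If an assignment satisfies $\varphi_E$, then its true facts together with $\mathit{Cert}$ form a solution. The formula may have exponentially many clauses of either kind, and the algorithm will never construct it.

**Lemma 2.** *For each negative clause of $\varphi_E$, with set of facts $M$, there are a disjunct $D_j$ of $D$ and a map $h$ from the atom occurrences of $D_j$ to facts whose image includes $M$. An occurrence of $\alpha$ at role depth $i$ is mapped to a fact $(s,\alpha)$ with $s$ at depth $i$.*

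*Proof.* Unfolding the definition of $\Vdash_{M\cup\mathit{Cert}}$ gives a disjunct and a map of this form whose image is a match included in $M\cup\mathit{Cert}$. By the minimality of $M$, the image includes $M$. ∎

A site is *live* if it has an open fact. This holds iff its non-certain facts form a cover, so liveness can be tested in polynomial time. The algorithm will branch on the following sets of facts, called *units*, each of which has a list of subsets called *choices*.

- All the facts of a live interval site $s$ form one unit. Its choices are the sets $P_s(i)$ of the facts of $s$ whose interval contains $i$, where $i$ ranges over the guard of $s$.
- Each fact $p$ of a live name site forms a unit $\{p\}$, with choices $\emptyset$ and $\{p\}$.

If $D$ has $b$ distinct atoms, an interval unit has at most $2b+1$ choices. They are found by sorting the endpoints.

**Definition 4 (Width).** A *decomposition* of $\varphi_E$ has three components.

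1. A finite nonempty tree whose vertices, called *bags*, carry sets of units. The bags containing any given unit must be connected. The open facts that lie in no unit of any bag are *free*.
2. A partition of the free facts into *zones*, each attached to a bag.
3. A number $\beta(p)\in[0,1]$ for each free fact $p$. The literal $\neg p$ has *weight* $\beta(p)$, and the literal $p$ has weight $1-\beta(p)$.

Every clause must satisfy two conditions:

- **(W1)** for some bag $B$, its non-free facts lie in units of $B$, and its free facts, if any, lie in a single zone attached to $B$;
- **(W2)** its literals on free facts have total weight at most $1$.

The *width* of $E$ is the least $k$ such that some decomposition has at most $k$ units in every bag. The width of an instance is the maximum width of the non-void disjuncts of $C$, or $0$ if there are none.

A single bag containing all units is always a decomposition. Condition (W2) is the q-Horn condition of Boros, Crama and Hammer [10], and (W1) follows the notion of backdoor treewidth of Ganian, Ramanujan and Szeider [16].

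The weights can often be read off the atoms that consent policies are allowed to combine.

**Definition 5 (Profiles).** A *profile* $\Gamma$ is a nonempty, possibly infinite set of finite multisets of atoms that is closed under submultisets. Let $\mathit{At}(\Gamma)$ be the set of atoms occurring in it. A concept $D$ *conforms* to $\Gamma$ if the multiset of atom occurrences of each disjunct of $D$ is in $\Gamma$.

The profile is *balanced* for $\mathcal V$ if some $\beta:\mathit{At}(\Gamma)\to[0,1]$ satisfies:

- **(B1)** $\sum_{\alpha\in M}\beta(\alpha)\le1$ for every $M\in\Gamma$, counting multiplicities;
- **(B2)** $\sum_{\alpha\in J}(1-\beta(\alpha))\le1$ for every $J\subseteq\mathit{At}(\Gamma)$ that is a minimal cover of some guard.

**Lemma 3.** *Let $w$ be the width of an instance.*

*(a) If $\mathcal V$ is convex and each disjunct of $C$ has at most $c$ occurrences of intervals, then each has at most $c$ live sites, and $w\le c$.*

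*(b) If all site graphs have treewidth at most $k$ and $\mathcal V$ has $r$ disjunctive names, then $w\le(k+1)\max(1,r)$.*

*(c) If $D$ conforms to a profile that is balanced for $\mathcal V$, then $w=0$.*

*Proof.* (a) No name site is live. Put all units in one bag.

(b) In a tree decomposition of the site graph, replace each site by those of its units that contain an open fact. There are at most $\max(1,r)$ of them. No fact is free. The sites of a clause form a clique, hence lie in a common bag.

(c) Use one empty bag and one zone, and put $\beta(s,\alpha)=\beta(\alpha)$. Then (W2) follows from (B2) for positive clauses, and from (B1) and Lemma 2 for negative clauses. ∎

## 4 IBQ Reasoning at Bounded Width

A pair $(T,F)$ of sets of facts records which facts are assumed true and which false. The pair is *conflicting* if $T\cap F\ne\emptyset$, or $T$ is a match, or $F$ includes a cover. Enlarging $T$ or $F$ preserves conflicts.

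Conflicts can be detected in polynomial time. Matches are evaluated bottom-up. Covers require one oracle query for each name site and a comparison of endpoints for each interval site. A set $P$ is a solution iff $P$ and its complement form a non-conflicting pair.

The first procedure uses this test to simulate unit propagation on $\varphi_E$ and to collect the binary clauses that remain.

> **Algorithm 1:** $\mathsf{Local}(T,F)$
>
> 1. While there is a fact $p\notin T\cup F$ such that $(T,F\cup\{p\})$ or $(T\cup\{p\},F)$ is conflicting, add $p$ to $T$ in the first case and to $F$ otherwise.
> 2. If $(T,F)$ is conflicting, reject.
> 3. Build a 2-CNF formula $\theta$ over the facts outside $T\cup F$. For distinct such facts $p,q$, include $p\vee q$ if $(T,F\cup\{p,q\})$ is conflicting, and include $\neg p\vee\neg q$ if $(T\cup\{p,q\},F)$ is conflicting.
> 4. Accept iff $\theta$ is satisfiable.

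Since 2-SAT is tractable [2], this takes polynomial time.

**Lemma 4.** *(a) If some solution includes $T$ and is disjoint from $F$, then $\mathsf{Local}(T,F)$ accepts.*

*(b) Suppose that $\mathsf{Local}$ accepts, with final pair $(T^*,F^*)$. Then $\mathit{Cert}\subseteq T^*$. Every clause of $\varphi_E$ not satisfied by $(T^*,F^*)$ has at least two unassigned literals. If it has exactly two, their disjunction belongs to $\theta$.*

*Proof.* (a) Let $P$ be such a solution. No pair that agrees with $P$ is conflicting. Hence every addition in step 1 agrees with $P$, step 2 does not reject, and $P$ satisfies $\theta$.

(b) A certain fact cannot be in $F^*$, by step 2, and cannot be unassigned, by step 1. So $\mathit{Cert}\subseteq T^*$. It follows that every extension of $(T^*,F^*)$ that falsifies a clause of $\varphi_E$ is conflicting. For a clause that is not yet satisfied, step 2 therefore excludes zero unassigned literals, and step 1 excludes one. If there are two, they have the same sign, and step 3 records their disjunction. ∎

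The second procedure runs $\mathsf{Local}$ inside a local consistency algorithm, in the style of [15]. A *selection* $\eta$ assigns a choice to each unit in some set of units, its *domain*. Let $T_\eta$ be the union of these choices, and let $F_\eta$ be the set of the remaining facts of those units.

> **Algorithm 2:** $\mathsf{Test}_k(F)$
>
> 1. Let $H$ be the set of selections $\eta$ on at most $k$ units such that $\mathsf{Local}(T_\eta,F\cup F_\eta)$ accepts.
> 2. As long as possible, delete from $H$ a selection $\eta$ such that
>    - dropping some unit from $\eta$ gives a selection outside $H$, or
>    - $\eta$ has fewer than $k$ units and, for some unit $U$ outside its domain, no selection obtained by adding a choice for $U$ is in $H$.
> 3. Accept iff $H\ne\emptyset$.

**Lemma 5.** *If some solution is disjoint from $F$, then $\mathsf{Test}_k(F)$ accepts. The converse holds if $k$ is at least the width of $E$.*

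*Proof.* Let $P$ be a solution disjoint from $F$. At each interval site $s$, the facts outside $P$ do not form a cover. So $P_s(i)\subseteq P$ for some $i$ in the guard. Shrink the part of $P$ at $s$ to $P_s(i)$, which still meets every cover of $s$. The result is a solution disjoint from $F$ whose intersection with each unit is a choice. The selections on at most $k$ units that agree with it enter $H$ by Lemma 4(a), and none of them can be the first among them to be deleted. Thus the test accepts.

For the converse, let the final set $H$ be nonempty, and fix a decomposition with at most $k$ units per bag. Since $H$ is closed under restriction, it contains the empty selection. We choose, for each bag $B$, a selection $\eta_B\in H$ with domain $B$. At a root bag, extend the empty selection one unit at a time. At any other bag, restrict the selection of its parent to their common units, and then extend it in the same way. The bags containing a unit are connected, so these selections are compatible. They define a truth assignment $\tau$ on the open facts that are not free.

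Let $(T_B,F_B)$ and $\theta_B$ be the final pair and the formula computed by $\mathsf{Local}(T_{\eta_B},F\cup F_{\eta_B})$. Let $\mu_B$ satisfy $\theta_B$. Extend $\tau$ to each fact $p$ of a zone attached to $B$ by the first applicable rule:

1. if $(T_B,F_B)$ assigns $p$, use that value;
2. if one of $p,\neg p$ has weight less than $1/2$, make that literal true;
3. use $\mu_B(p)$.

Consider a clause of $\varphi_E$ and a bag $B$ given by (W1). On the facts of this clause, $\tau$ extends $(T_B,F_B)$. Suppose that this pair does not already satisfy the clause. By Lemma 4(b), at least two literals are unassigned, and they are all on free facts. If one of them has weight less than $1/2$, rule 2 makes it true. Otherwise (W2) implies that there are exactly two, both of weight $1/2$. Their disjunction is then in $\theta_B$, and rule 3 satisfies it.

So $\tau\models\varphi_E$, and the facts true under $\tau$ together with $\mathit{Cert}$ form a solution. Each member of this solution lies in some $T_B$, and each $T_B$ is disjoint from $F_B\supseteq F$. ∎

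The complete algorithm increases $k$ until it either refutes the existence of a solution or constructs one. It needs neither the width nor a decomposition.

> **Algorithm 3:** $\mathsf{Comply}(\mathcal K,C\sqsubseteq D)$
>
> For each non-void disjunct $E$ of $C$, compute its facts and units, and do the following for $k=0,1,2,\dots$
>
> 1. If $\mathsf{Test}_k(\emptyset)$ rejects, proceed to the next disjunct.
> 2. Set $F:=\emptyset$. For each fact $p$ in turn, add $p$ to $F$ if $\mathsf{Test}_k(F\cup\{p\})$ accepts.
> 3. If the facts outside $F$ form a solution, return **false**.
>
> When no disjunct is left, return **true**.

**Theorem 1.** *For every instance $\langle\mathcal K,\mathcal O,C\sqsubseteq D\rangle$, Algorithm 3 terminates, and it returns true iff $\mathcal K\cup\mathcal O\models C\sqsubseteq D$. Let $w$ be the width of the instance, and let $t\ge1$ bound the number of live sites of each disjunct of $C$ (one may take $t=|C|$). The running time, with oracle calls at unit cost, is*
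$$(t\,|D|)^{w}\cdot N^{O(1)},$$
*where the polynomial factor does not depend on $w$ or $\mathcal O$.*

*Proof.* If step 1 rejects, then $E$ has no solution by Lemma 5, so $E\sqsubseteq D$ is entailed by Lemma 1. If step 3 returns false, a solution has been found, and the subsumption fails by Lemma 1. Thus every answer is correct.

Next we show that $k$ never exceeds $w$. Suppose that $k=w$ and that step 1 does not reject. By Lemma 5, throughout step 2 some solution is disjoint from $F$. Let $P$ be such a solution for the final $F$. A fact $p\notin F$ was refused when the current set was some $F'\subseteq F$, so no solution is disjoint from $F'\cup\{p\}$. As $P$ is disjoint from $F'$, it contains $p$. Hence $P$ is the complement of $F$, and step 3 returns.

Finally, a live site contributes at most $3|D|$ pairs of a unit and a choice. The number of selections on at most $k$ units is therefore at most
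$$\sum_{j\le k}\frac{(3t|D|)^j}{j!}\le e^3(t|D|)^k.$$
Each selection needs one call to $\mathsf{Local}$ and is deleted at most once. After a deletion, only the selections that differ from it by adding or dropping one unit must be examined again, and there are polynomially many. So $\mathsf{Test}_k$ takes time $(t|D|)^kN^{O(1)}$. It is called polynomially often, because $w$ is at most the number of units. ∎

By Lemma 3(a), Theorem 1 includes the correctness and tractability results of [5]. By Lemma 3(b), their bound on the number of intervals can be relaxed to a bound on the treewidth of the site graph. Lemma 3(c) yields tractable cases in which the business policy is unrestricted, such as the following. Call an atom *critical* if it is a disjunctive name or an interval constraint $\exists f.[l,u]$ with $l>0$.

**Corollary 1.** *Algorithm 3 runs in polynomial time, relative to the oracle, on all instances in which each disjunct of $D$ has at most one occurrence of a critical atom.*

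*Proof.* Take the profile of all multisets with at most one critical atom. Let $\beta$ be $1$ on critical atoms and $0$ on the others. Then (B1) holds, and (B2) holds for covers with at most one element. A larger minimal cover has at most one non-critical atom. Indeed, if it consists of names then they are all disjunctive, and intervals starting at $0$ are nested. Apply Lemma 3(c) and Theorem 1. ∎

A simple consent policy may thus combine any number of upper limits (on retention time, on the number of transfers, and so on) and non-disjunctive terms with one arbitrary interval or one disjunctive term.

Fractional weights give other tractable profiles. Suppose that $\mathcal V$ is convex and that each disjunct of $D$ has at most two intervals, each of the form $[0,u]$ or $[l,U]$ for a common $U$. A minimal cover contains at most one interval of each form. So the weights $0$ for names and $1/2$ for intervals show that the width is $0$.

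## 5 The Limits of Tractability

Fix a consistent $\mathcal{SRIQ}$ knowledge base $\mathcal V$, a profile $\Gamma$, and a minor-closed class $\mathcal G$ of finite graphs, possibly the class of all graphs. Let $\mathsf{Inst}(\mathcal V,\Gamma,\mathcal G)$ be the set of instances $\langle\mathcal K,\mathcal V,C\sqsubseteq D\rangle$ such that $\mathcal K=\mathcal K^-$, $D$ conforms to $\Gamma$, and all site graphs belong to $\mathcal G$. Membership in this set is a promise, which an algorithm need not verify. We show that parts (b) and (c) of Lemma 3 account for all its tractable cases, unless P = NP.

A *signed atom* is $+\alpha$ or $-\alpha$ with $\alpha\in\mathit{At}(\Gamma)$, and $\bar\lambda$ denotes $\lambda$ with the opposite sign. A *type* is a nonempty multiset of one of the following forms:

- $\{-\alpha_1,\dots,-\alpha_r\}$, where $\{\alpha_1,\dots,\alpha_r\}\in\Gamma$;
- $\{+\alpha_1,\dots,+\alpha_r\}$, where the $\alpha_i$ are distinct members of a minimal cover $J\subseteq\mathit{At}(\Gamma)$ of some guard.

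Nonempty submultisets of types are types. The *implication graph* has the signed atoms as vertices, with an edge $\lambda\to\mu$ whenever $\{\bar\lambda,\mu\}$ is a type. The next lemma adapts the characterization of q-Horn formulas by Boros, Hammer and Sun [11] to possibly infinite sets of types.

**Lemma 6.** *If $\Gamma$ is not balanced for $\mathcal V$, there is a type $\{\lambda_1,\lambda_2,\lambda_3\}$ such that all $\lambda_i$ and $\bar\lambda_i$ lie in one strongly connected component of the implication graph.*

*Proof.* Write $[\lambda]$ for the component of $\lambda$. Extend the reachability order on components to a linear order, so that $\lambda\to\mu$ implies $[\lambda]\le[\mu]$. Let $\omega(\lambda)$ be $1$, $1/2$ or $0$ according as $[\lambda]$ is smaller than, equal to, or greater than $[\bar\lambda]$. Then $\omega(\lambda)+\omega(\bar\lambda)=1$.

If $\{\lambda,\mu\}$ is a type and $\omega(\lambda)=1$, then $[\bar\mu]\le[\lambda]<[\bar\lambda]\le[\mu]$, so $\omega(\mu)=0$. Hence every type with a member of weight $1$ has total weight $1$.

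Some type has total weight greater than $1$, since otherwise $\beta(\alpha)=\omega(-\alpha)$ would satisfy (B1) and (B2). This type has three members $\lambda_1,\lambda_2,\lambda_3$ of weight $1/2$, counting multiplicities. For these, $[\lambda_i]=[\bar\lambda_i]$, and $\bar\lambda_i\to\lambda_j$ whenever $i\neq j$. ∎

In a *typed formula*, each variable $x$ has a *sort* $\alpha_x\in\mathit{At}(\Gamma)$, and the literals $x$ and $\neg x$ have the signed sorts $+\alpha_x$ and $-\alpha_x$. The formula is in CNF, and the signed sorts of each clause must form a type. In particular, each clause is all positive or all negative, and the variables of a positive clause have distinct sorts.

**Lemma 7.** *Suppose that $\mathcal V$ is consistent, $\Gamma$ is not balanced for $\mathcal V$, and $\mathcal G$ contains all planar graphs. Then subsumption is coNP-hard on $\mathsf{Inst}(\mathcal V,\Gamma,\mathcal G)$. This holds even if $\mathcal K=\emptyset$, $C$ is simple, the query has one role name, and each disjunct of $D$ has at most three atom occurrences.*

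*Proof.* Satisfiability is NP-complete for CNF formulas with a planar variable–clause incidence graph, two or three variables per clause, and at most three occurrences per variable [14]. Let $\psi$ be a nonempty formula of this kind.

*Step 1: a typed formula.* Take $\lambda_1,\lambda_2,\lambda_3$ from Lemma 6. Give each variable of $\psi$ the atom of $\lambda_1$ as its sort. The component in the lemma has at least two vertices, so we can fix directed walks of positive length from each $\lambda_i$ to $\lambda_1$ and to $\bar\lambda_1$.

Consider a clause $\ell_1\vee\dots\vee\ell_r$ and an index $i\le r$. Let $\mu_0\to\dots\to\mu_m$ be the fixed walk from $\lambda_i$ to the signed sort of $\ell_i$. Introduce literals $y_0,\dots,y_{m-1}$ on fresh variables, with signed sorts $\mu_0,\dots,\mu_{m-1}$. Put $y_m=\ell_i$ and $z_i=y_0$, and add the clauses $\neg y_j\vee y_{j+1}$ for $j<m$. When this has been done for all $i$, replace the original clause by $z_1\vee\dots\vee z_r$.

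The resulting formula $\psi'$ is typed, has linear size, and uses a fixed finite set of types. It is equisatisfiable with $\psi$: each $z_i$ implies $\ell_i$, and conversely all literals of a chain can be given the value of $\ell_i$. The incidence graph of $\psi'$ is a subdivision of that of $\psi$. Each fresh variable occurs once positively and once negatively. Each clause with an original variable is binary, and its other variable is fresh.

*Step 2: the policies.* Let $\kappa_1,\dots,\kappa_n$ be the positive clauses of $\psi'$. For each $i$, choose a guard $g_i$ with a minimal cover $J_i\subseteq\mathit{At}(\Gamma)$ that contains the sorts of $\kappa_i$. Let this choice depend only on the type of $\kappa_i$. If $g_i=\top$, replace it by a concept name outside $\Sigma_{\mathcal V}\cup J_i$. By (1), $J_i$ remains a minimal cover. For a role $R$ not in $\mathcal V$, put
$$C=\exists R.(g_1\sqcap\exists R.(g_2\sqcap\dots\sqcap\exists R.g_n)).$$
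Write $\exists R^i$ for $i$ nested restrictions. Let $D$ be the union of $\bot$ and the following concepts:

- (i) $\exists R^i.\alpha$, for each $i$ and each $\alpha\in J_i$ that is not the sort of a variable of $\kappa_i$;
- (ii) $\exists R^{i_1}.\alpha_{x_1}\sqcap\dots\sqcap\exists R^{i_r}.\alpha_{x_r}$, for each negative clause $\neg x_1\vee\dots\vee\neg x_r$ and all $i_1,\dots,i_r$ such that each $x_j$ occurs in $\kappa_{i_j}$.

Since $r\le3$, the construction is polynomial. The concept $D$ conforms to $\Gamma$.

Let $s_i$ be the site at depth $i$ with guard $g_i$. It is the only site at that depth whose guard the atoms of $J_i$ fit. Every site other than the $s_i$ has guard $\top$. The $J_i$ are minimal and nonempty, and $\mathcal V$ is consistent, so $C$ is not void.

*Step 3: correctness.* Suppose that an assignment satisfies $\psi'$. Select a true variable in each $\kappa_i$, and let $\alpha_i$ be its sort. Let $P$ contain all facts except the pairs $(s_i,\alpha)$ with $\alpha\in J_i\setminus\{\alpha_i\}$. By the minimality of the $J_i$, and since no cover is empty, $P$ meets every cover. No disjunct of kind (i) holds under $P$. If one of kind (ii) held, each $x_j$ would have the sort of the variable selected in $\kappa_{i_j}$, and so would be that variable. The assignment would then falsify a negative clause. Hence $P$ is a solution, and $\mathcal V\not\models C\sqsubseteq D$ by Lemma 1.

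Conversely, suppose that an element of a model of $\mathcal V$ satisfies $C$ but not $D$. Let $d_1,\dots,d_n$ be an $R$-path from it that witnesses $C$. Make a variable $x$ true iff $d_i$ satisfies $\alpha_x$ for some $\kappa_i$ containing $x$. Each $d_i$ satisfies an atom of $J_i$. As the disjuncts (i) fail, this atom is the sort of a variable of $\kappa_i$, so $\kappa_i$ is satisfied. As the disjuncts (ii) fail, the negative clauses are satisfied too.

*Step 4: planarity.* Positive clauses of $\varphi_C$ create no edges in the site graph. So, by Lemma 2, every edge joins two sites $s_i,s_j$ such that $\kappa_i$ and $\kappa_j$ each share a variable with one and the same negative clause of $\psi'$.

Remove the positive clauses from the incidence graph of $\psi'$. By Step 1, each remaining component is of one of two kinds:

- a negative clause whose variables are all fresh, together with these variables;
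- an original variable, the negative clauses containing it, and their fresh variables.

In either case the component is adjacent to at most three positive clauses. In the whole incidence graph, contract each such component to a vertex. The new vertices are pairwise nonadjacent and have at most three neighbors each. Replace each of them by edges between its neighbors. These edges can be drawn along the removed ones, so the graph stays planar. After identifying $\kappa_i$ with $s_i$, it contains every edge of the site graph. Therefore the site graph is planar. ∎

**Theorem 2.** *Let $\mathcal V$ be a fixed consistent $\mathcal{SRIQ}$ knowledge base, $\Gamma$ a profile, and $\mathcal G$ a minor-closed class of graphs.*

1. *If $\Gamma$ is balanced for $\mathcal V$, or $\mathcal G$ omits some planar graph, then $\mathsf{Inst}(\mathcal V,\Gamma,\mathcal G)$ has bounded width, and Algorithm 3 decides its instances in polynomial time.*
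2. *Otherwise, subsumption is coNP-complete on $\mathsf{Inst}(\mathcal V,\Gamma,\mathcal G)$.*

*Proof.* By (1), oracle queries can be answered in polynomial time. A balanced profile gives width $0$ by Lemma 3(c). A minor-closed class that omits a planar graph has bounded treewidth [18], and then the width is bounded by Lemma 3(b). So part 1 follows from Theorem 1.

In part 2, hardness is Lemma 7. By Lemma 1, a non-void disjunct together with a solution is a certificate of non-subsumption, and it can be checked in polynomial time. ∎

In particular, the bound in Corollary 1 cannot be raised unless P = NP.

**Corollary 2.** *For $\mathcal K=\mathcal O=\emptyset$, subsumption is coNP-complete when each disjunct of $D$ has at most two atom occurrences, all of the form $\exists f.[i,i]$ with $i\in\{1,2,3\}$.*

*Proof.* An atom may occur twice in a disjunct, so (B1) forces $\beta\le1/2$. The three atoms form a minimal cover of $\exists f.[1,3]$, so (B2) fails. Apply Lemma 7 and Theorem 2. ∎

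When the vocabulary is known only through its oracle, an exponential dependence on the width is necessary without any complexity assumption.

**Proposition 1.** *For each $n\ge2$ there is an instance with $O(n)$ symbols and width at most $n$ on which every deterministic IBQ algorithm that is correct on all instances makes at least $2^n$ queries.*

*Proof.* Let $\mathcal K=\emptyset$, $C=A$, $D=\bigsqcup_{i\le n}(A_i\sqcap B_i)$ and $\mathcal O=\{\top\sqsubseteq D\}$, with all names distinct. The subsumption holds. There is one site, and all its facts are open. Put the $n$ facts for the $A_i$ in one bag, and put those for the $B_i$ in one zone with $\beta=1$. This shows that the width is at most $n$.

For each of the $2^n$ sets $S$ that consist of one name from every pair $\{A_i,B_i\}$, let $\mathcal O_S=\{\top\sqsubseteq D\sqcup(\sqcap S)\}$. Then $\mathcal O_S\not\models C\sqsubseteq D$.

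Since $\mathcal O\models\mathcal O_S$, a query $\sqcap L\sqsubseteq\sqcup J$ that distinguishes them is entailed by $\mathcal O$ and not by $\mathcal O_S$. In particular $L\cap J=\emptyset$. The set $J$ meets every pair, for otherwise a single element satisfying exactly the names outside $J$ would refute the query in a model of $\mathcal O$. An element refuting the query in a model of $\mathcal O_S$ thus violates $D$ and satisfies $\sqcap S$. So $S\cap J=\emptyset$, and $J$ determines $S$. With fewer than $2^n$ queries, the algorithm would therefore give the same answer for $\mathcal O$ and for some $\mathcal O_S$. ∎

## 6 Related Work

$\mathcal{PL}$ and interval splitting were introduced by Bonatti [4], and IBQ by Cuenca Grau, Motik and Kazakov [13]. The closest results are those of [5] and of the longer article [6]. From them we take the oracle interface, the shifting of axioms, normalization, and the use of disjoint unions of models. The negative results of [6] on intervals and non-convex vocabularies are consistent with ours, since they place no bound on width. That article also shows that nominals obstruct IBQ reasoning. Other work enriches $\mathcal{PL}$ with further constructs, including negation and recursion [7,8,9]. For the policy language ODRL, Salas, Pareti and Konstantinidis [19] compare policies by splitting intervals, at a cost exponential in the number of attributes.

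Magka, Kazakov and Horrocks [17] obtain tractable numerical extensions of $\mathcal{EL}$ by restricting where each kind of comparison may occur. Their restrictions exclude proper case distinctions, as our atoms with $\beta=0$ do, whereas balanced profiles in general permit them. Afrati, Li and Mitra [1] treat conjunctive queries with many comparisons in one direction and a single one in the other, a pattern close to that of Corollary 1. Creignou, Hermann, Krokhin and Salzer [12] classify finite sets of clause patterns with literals $x\le d$ and $x\ge d$ over finite chains. Profiles are analogous to their patterns, but may be infinite and may contain two-sided intervals and vocabulary terms.

The propositional tools are borrowed as well: q-Horn formulas [10,11], the ordering of strongly connected components [2], local consistency at bounded treewidth [15], and backdoor treewidth [16]. These works take an explicit formula or constraint network as input. Here the formula may be exponentially large and is partly hidden in the oracle, and Algorithm 3 accesses it only through tests for covers and matches.

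## 7 Conclusions

For $\mathcal{SRIQ}$ vocabularies that share only concept names with the rest of the input, compliance checking is polynomial relative to the oracle whenever the width is bounded. This strictly extends the known case of Horn vocabularies with boundedly many intervals, and it needs no stronger oracle. Among the fragments defined by a fixed consistent vocabulary, a profile and a minor-closed class of site graphs, bounded width coincides with tractability unless P = NP.

Theorem 2 does not address restrictions of other kinds, such as bounds on the number of disjuncts of a consent policy. Nominals and shared roles are also outside our results. Finally, the algorithm has not been implemented, and its practical performance relative to interval splitting remains to be measured.
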